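# Linear-quadratic Mean-field Team and Control under Semidefinite Weights: Decentralized Convergence and a Centralized Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares the $N$-agent linear-quadratic mean-field team (MT) with mean-field-type control (MC), with controlled diffusion and common noise. The weights are positive semidefinite, and neither Riccati solvability nor uniform convexity is assumed. For decentralized open-loop strategies, the team value per agent always converges to the MC value. It is at least $1-K/N$ times the MC value, where $K$ does not depend on the weights, the couplings or the control coefficients. For every $k$, there is a time-invariant model of dimension $2k+1$ whose error is asymptotic to the reciprocal of the $k$-fold iterated logarithm of $N$. For centralized strategies, convergence holds if the coefficients are constant and the terminal weight is positive definite, but it fails in general. We construct a time-invariant variance minimization problem whose centralized value is zero for every $N\ge2$, while its MC value is positive and attained.

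## I. Introduction

Huang, Qiu, Wang and Wu [1] place the mean-field game (MG), the mean-field team (MT) and mean-field-type control (MC) in one linear-quadratic (LQ) model. They show that MT and MC lead to the same mean-field strategy, and that the resulting costs per agent differ by $O(N^{-1/2})$. This rests on their Assumption (A3): two Riccati equations have solutions with uniformly positive effective control weights.

We ask whether the agreement of MT and MC comes from this regularity or from convexity alone. We keep the model of [1], take the weights positive semidefinite, and drop (A3). The answer is different for the centralized and the decentralized open-loop information structures of [1].

### A. MT problem

Since Huang, Caines and Malhamé [2], a main conclusion of mean-field team theory has been that centralized information is worth nothing per agent as $N\to\infty$. Arabneydi and Mahajan [3] obtain results of this kind by separating the population average from the deviations. With multiplicative noise and indefinite weights, Wang and Zhang [4] prove an $O(N^{-1/2})$ loss under uniform convexity. Huang and Yang [5] prove an $O(N^{-1})$ loss when the limiting Riccati equations are solvable with positive effective control weights. Exact decentralized strategies for a class of finite populations are derived through conditional expectations in [6].

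### B. MC problem

For nonlinear models, convergence of the centralized problem to MC is proved under coercivity assumptions by Lacker [7] and, with common noise, by Djete, Possamaï and Tan [8]. Algebraic rates under regularity assumptions are given in [9], [10]. The gap between distributed and full-information controls is estimated in [11].

The regular LQ MC problem is solved in [12]. Stochastic LQ and MC problems that are convex but not uniformly convex are studied in [13], [14], without a finite population. Vanishing running weights arise in mean-variance selection [15], for which a large-population limit is proved in [16]. We know of no general limit theorem for LQ teams with semidefinite weights and no regularity assumption.

### C. Outline of the analysis and comparison

All four results below concern semidefinite weights.

1. The decentralized team value always converges to the MC value. It satisfies a relative lower bound of order $1/N$ that is uniform in the weights, the couplings and the control coefficients (Theorem 1). The regularity used in [1], [4], [5] is not needed.
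2. The centralized value is at least the MC value with the individual noise variance multiplied by $1-1/N$. It converges to the MC value if the coefficients are constant and the terminal weight is positive definite (Theorem 2).
3. With a singular terminal weight, centralized convergence can fail, even for constant coefficients, uncoupled dynamics and attained optima (Theorem 3). In our example no decentralized strategies are asymptotically optimal among centralized ones. Moreover, a centralized Nash equilibrium of the finite game costs strictly less than the MC optimum.
4. When convergence holds, its rate can be the reciprocal of any iterated logarithm, again with constant coefficients (Theorem 4).

Section II formulates the problems. Section III proves the relations and gives the examples. Section IV concludes.

***Notation.*** For a symmetric matrix $S$, let $\|v\|_S^2=\langle Sv,v\rangle$. The processes $W_0,\dots,W_N$ are independent scalar Brownian motions with augmented filtration $\mathbb F$. The filtration $\mathbb F_j$ is generated by $(W_0,W_j)$. We write $\mathbb E_0$ and $\mathbb E_j$ for conditional expectation given $W_0$ and given $(W_0,W_j)$. For square-integrable adapted integrands, each of these operators commutes with integration against $dt$ and the conditioning noises, and annihilates integrals against the other noises.

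Throughout, $N\ge2$ and $\theta=1/N$. For a family $(a_i)_{i=1}^N$, put
$$a^{(N)}=\frac1N\sum_i a_i,\qquad \tilde a_i=a_i-a^{(N)},\qquad \bar{\mathbb E}\,a_i=\frac1N\sum_i\mathbb E\,a_i .$$

## II. Problem formulation

Agent $i$ has state $x_i\in\mathbb R^n$ and control $u_i\in\mathbb R^m$. All agents start from $x_0\in\mathbb R^n$, and
$$
\begin{aligned}
dx_i={}&(Ax_i+\bar Ax^{(N)}+Bu_i+\bar Bu^{(N)})dt+\sigma_i\,dW_i\\
&+(C_0x_i+\bar C_0x^{(N)}+D_0u_i+\bar D_0u^{(N)})dW_0,\\
\sigma_i={}&Cx_i+\bar Cx^{(N)}+Du_i+\bar Du^{(N)}.
\end{aligned}\tag{1}
$$
We omit the factor $1/2$ used in [1], and define the individual and per-agent social costs by
$$
\mathcal J_i=\mathbb E\Big\{\int_0^T\big(\|x_i-\Gamma_1x^{(N)}\|_Q^2+\|u_i\|_R^2\big)dt+\|x_i(T)-\Gamma_2x^{(N)}(T)\|_G^2\Big\},\qquad J_N=\frac1N\sum_i\mathcal J_i .\tag{2}
$$

**(MT).** Minimize $J_N$. The *centralized* value $V_N^{\rm c}$ is the infimum over $u_i\in L^2_{\mathbb F}(0,T;\mathbb R^m)$. The *decentralized* value $V_N^{\rm d}$ is the infimum over $u_i\in\mathcal U_i:=L^2_{\mathbb F_i}(0,T;\mathbb R^m)$.

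The team problem posed in [1] is the decentralized one. Clearly $V_N^{\rm c}\le V_N^{\rm d}$.

**(MC).** In (1) and $\mathcal J_i$, take $i=1$ and replace $(x_1,u_1,x^{(N)},u^{(N)})$ by $(X,u,\mathbb E_0X,\mathbb E_0u)$. Minimize the resulting cost $J^{\rm MC}(u)$ over $u\in\mathcal U_1$.

Its value is $V^{\rm MC}$. We write $V^{\rm MC}(s)$ for the value when $dW_1$ is replaced by $\sqrt s\,dW_1$.

**(MG)\*.** In (MC), freeze $(\mathbb E_0X,\mathbb E_0u)$ as given $W_0$-adapted processes. An equilibrium is an optimal control for the frozen problem that reproduces these processes.

The cost of an equilibrium $u$ is $J^{\rm MC}(u)$, so it is at least $V^{\rm MC}$, as observed in [1].

Except in Remark 3, we assume the following.

**(H1)** The coefficients in (1), and $Q,R,\Gamma_1$, are deterministic, bounded and measurable. The matrices $G,\Gamma_2$ are deterministic.

**(H2)** $Q,R,G$ are symmetric and positive semidefinite.

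Put $\hat Q=(I-\Gamma_1)^\top Q(I-\Gamma_1)$ and $\hat G=(I-\Gamma_2)^\top G(I-\Gamma_2)$. Put $\mathcal A=A+\bar A$, and define $\mathcal B,\mathcal C,\mathcal D,\mathcal C_0,\mathcal D_0$ likewise. Introduce the seminorm
$$[y]^2=\mathbb E\Big\{\int_0^T\|y\|_Q^2dt+\|y(T)\|_G^2\Big\},$$
and let $[y]_*$ be the same seminorm with $\hat Q,\hat G$. Then
$$
\begin{aligned}
J_N&=\frac1N\sum_i[\tilde x_i]^2+[x^{(N)}]_*^2+\bar{\mathbb E}\int_0^T\|u_i\|_R^2dt,\\
J^{\rm MC}(u)&=[X-\mathbb E_0X]^2+[\mathbb E_0X]_*^2+\mathbb E\int_0^T\|u\|_R^2dt .
\end{aligned}\tag{3}
$$
The deviations and the average satisfy
$$
\begin{aligned}
d\tilde x_i&=(A\tilde x_i+B\tilde u_i)dt+\sum_{j=1}^N(\delta_{ij}-\theta)\sigma_jdW_j+(C_0\tilde x_i+D_0\tilde u_i)dW_0,\\
dx^{(N)}&=(\mathcal Ax^{(N)}+\mathcal Bu^{(N)})dt+\theta\sum_{j=1}^N\sigma_jdW_j+(\mathcal C_0x^{(N)}+\mathcal D_0u^{(N)})dW_0 .
\end{aligned}\tag{4}
$$

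*Remark 1.* We have $\sum_i(\delta_{ij}-\theta)^2=1-\theta$. Hence the individual noises contribute $(1-\theta)\bar{\mathbb E}\|\sigma_i\|_S^2$ to the derivative of $\bar{\mathbb E}\|\tilde x_i\|_S^2$. They contribute $\theta\,\bar{\mathbb E}\|\sigma_i\|_S^2$ to that of $\mathbb E\|x^{(N)}\|_S^2$. Also,
$$\bar{\mathbb E}\|\sigma_i\|_S^2=\bar{\mathbb E}\|C\tilde x_i+D\tilde u_i\|_S^2+\mathbb E\|\mathcal Cx^{(N)}+\mathcal Du^{(N)}\|_S^2 .\tag{5}$$

## III. Relations between (MT) and (MC)

### A. Existing results

Write $u\in\mathcal U_1$ as $\phi(W_0,W_1)$ with a nonanticipative functional $\phi$. Its *symmetric profile* is $u_i=\phi(W_0,W_i)$. Let $X_i$ be the MC state driven by $(W_0,W_i,u_i)$. The following estimate is standard.

**Lemma 1.** For the symmetric profile of a fixed $u$,
$$\sup_t\mathbb E\big(\|x_i-X_i\|^2+\|x^{(N)}-\mathbb E_0X_i\|^2\big)=O(1/N).$$
The constant depends on $u$.

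*Proof.* Given $W_0$, the pairs $(X_i,u_i)$ are independent and identically distributed. Hence $\sup_t\mathbb E\|X^{(N)}-\mathbb E_0X_1\|^2$ and $\mathbb E\int_0^T\|u^{(N)}-\mathbb E_0u_1\|^2dt$ are $O(1/N)$. Apply Gronwall's inequality to $\bar{\mathbb E}\|x_i-X_i\|^2$ and use symmetry. ∎

We also use the regularization $R\mapsto R+\varepsilon I$, as in [13], [14]. For $s\in(0,1]$ and $\varepsilon>0$, put
$$
\begin{aligned}
\mathcal H_1(x,u)={}&\langle\dot P_1x,x\rangle+2\langle P_1x,Ax+Bu\rangle+s\|Cx+Du\|_{P_1}^2\\
&+\|C_0x+D_0u\|_{P_1}^2+\|x\|_Q^2+\|u\|_{R+\varepsilon I}^2,\\
\mathcal H_2(x,u)={}&\langle\dot P_2x,x\rangle+2\langle P_2x,\mathcal Ax+\mathcal Bu\rangle+s\|\mathcal Cx+\mathcal Du\|_{P_1}^2\\
&+\|\mathcal C_0x+\mathcal D_0u\|_{P_2}^2+\|x\|_{\hat Q}^2+\|u\|_{R+\varepsilon I}^2 .
\end{aligned}
$$
Standard stochastic LQ theory [17, Ch. 6], applied first to $P_1$ and then to $P_2$, gives Lipschitz matrix functions $P_1,P_2\ge0$ such that
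$$P_1(T)=G,\qquad P_2(T)=\hat G,\qquad \min_u\mathcal H_k(x,u)=0\quad\text{for all }x\text{ and a.e. }t,\quad k=1,2.\tag{6}$$
These are the equations (RE1) and (RE2) of [1] for the modified data. The matrix $P_1$ is the value matrix of a single-agent LQ problem, so it decreases as $\varepsilon\downarrow0$. The value of the modified MC problem is $\|x_0\|^2_{P_2(0)}$ by [1, Sec. III-A]; see also [12]. In particular,
$$\|x_0\|_{P_2(0)}^2\ge V^{\rm MC}(s).\tag{7}$$

### B. Relations under decentralized information

A decentralized agent influences its own volatility through the population averages. The same influence reaches the $N-1$ other agents, who cannot observe it and so cannot cancel it. We will show that the cost to them bounds the benefit to the agent.

For this we must compare two Lyapunov matrices that may be singular. For $s\ge0$, let $L_s$ solve
$$\dot L_s+A^\top L_s+L_sA+C_0^\top L_sC_0+sC^\top L_sC+Q=0,\qquad L_s(T)=G .$$

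**Lemma 2.** The matrix $L_s$ is positive semidefinite and nondecreasing in $s$. There is $\kappa\ge2$, depending only on $n$, $T$ and the bounds on $A,C,C_0$, such that $2L_2\le\kappa L_{1/2}$ on $[0,T]$.

*Proof.* Let $\Psi(r,t)$ be the fundamental matrix of $dy=Ay\,dr+C_0y\,dW_0$. Define the order-preserving operator
$$(\mathcal VM)(t)=2\,\mathbb E\int_t^T\Psi(r,t)^\top C(r)^\top M(r)C(r)\Psi(r,t)\,dr .$$
In this proof, $K$ depends only on $n$, $T$ and the stated bounds. Iteration gives $\mathcal V^jI\le(K^j/j!)I$. Variation of constants gives
$$L_s=\sum_{l\ge0}(s/2)^l\,\mathcal V^lL_0,\qquad L_0\ge0.$$
This proves the first assertion. With $L=L_2$ and $L'=L_{1/2}$, it also gives
$$\sum_{l<j}\mathcal V^lL_0\le4^jL',\qquad \mathcal V^jL'\le4^jL'.\tag{8}$$

Let $\lambda_1(t)\ge\dots\ge\lambda_n(t)$ be the eigenvalues of $L(t)$, and let $\lambda_{n+1}=0$. Let $\Phi$ be the fundamental matrix of $A$. Since $\dot L+A^\top L+LA\le0$, we have $\Phi(r,t)^\top L(r)\Phi(r,t)\le L(t)$ for $r\ge t$. The min-max principle then yields
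$$\lambda_k(r)\le K\lambda_k(t),\qquad r\ge t.\tag{9}$$

We prove by induction on $k=1,\dots,n+1$ that
$$L\le\kappa_k(L'+\lambda_kI)\quad\text{on }[0,T],\tag{10}$$
with $\kappa_k$ depending only on $k$ and $K$. For $k=1$, take $\kappa_1=1$. Suppose that (10) holds for some $k\le n$. By (8) and (9),
$$L=\sum_{l<j}\mathcal V^lL_0+\mathcal V^jL\le4^j(1+\kappa_k)L'+\kappa_k\frac{K^{j+1}}{j!}\lambda_kI .$$
Choose $j$ with $\kappa_kK^{j+1}/j!\le1/2$, and put $\beta^2=2\cdot4^j(1+\kappa_k)$.

Fix $t$, and let $U$ be spanned by the first $k$ vectors of an ordered orthonormal eigenbasis of $L(t)$. For $v\in U$ we have $\lambda_k\|v\|^2\le\|v\|_L^2$. The last display therefore gives $\|v\|_L\le\beta\|v\|_{L'}$. Write any vector as $z=v+w$ with $v\in U$ and $w\perp U$. Since $L'\le L$,
$$\|z\|_L\le\beta\|v\|_{L'}+\|w\|_L\le\beta\|z\|_{L'}+(\beta+1)\|w\|_L\le\beta\|z\|_{L'}+(\beta+1)\lambda_{k+1}^{1/2}\|z\| .$$
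This is (10) for $k+1$, with $\kappa_{k+1}=2(\beta+1)^2$. Finally, take $\kappa=2\kappa_{n+1}$. ∎

**Theorem 1.** Assume (H1)–(H2).

(i) For all $N\ge2$, with $\kappa$ from Lemma 2,
$$V_N^{\rm d}\ge\frac{(N-1)^2}{N(N-1+\kappa)}V^{\rm MC}\ge\Big(1-\frac{1+\kappa}N\Big)V^{\rm MC}.$$
If $C=0$, then $V_N^{\rm d}\ge(1-1/N)^2V^{\rm MC}$.

(ii) $V_N^{\rm d}\to V^{\rm MC}$. If (MC) has an optimal control, then $|V_N^{\rm d}-V^{\rm MC}|=O(1/N)$, and the symmetric profile of that control costs $V_N^{\rm d}+O(1/N)$.

*Proof.* **Step 1: reduction to symmetric profiles.** Let $u_i=\phi_i(W_0,W_i)$. For every permutation $\pi$, the profile $(\phi_{\pi(i)}(W_0,W_i))_i$ has the same social cost, by relabeling. Since $J_N$ is convex, averaging over $\pi$ does not increase the cost. It thus suffices to consider the symmetric profile of some $u\in\mathcal U_1$.

By symmetry, $\bar x=\mathbb E_0x_i$, $\bar u=\mathbb E_0u_i$ and $\bar\sigma=\mathbb E_0\sigma_i=\mathcal C\bar x+\mathcal D\bar u$ do not depend on $i$. Moreover, $\bar x=\mathbb E_0X_i$, because both solve the same linear equation. For $i\ne j$, define
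$$y_j=\mathbb E_j(x_j-x_i),\qquad e_j=\mathbb E_j\sigma_i-\bar\sigma,\qquad v_j=u_j-\bar u .$$
Again by symmetry, these do not depend on the choice of $i\neq j$.

Let $H_j$ be the space of square-integrable $(W_0,W_j)$-measurable variables with zero $\mathbb E_0$-mean. These spaces are mutually orthogonal; they are the first-order spaces of the Hoeffding decomposition [18], conditionally on $W_0$. The coordinates of $y_j,e_j,v_j$ belong to $H_j$.

**Step 2: comparison with the MC state.** Conditioning the identity $\sigma_j-\sigma_i=C(x_j-x_i)+D(u_j-u_i)$ gives
$$\mathbb E_j\sigma_j=Cy_j+Dv_j+\bar\sigma+e_j.\tag{11}$$
Conditioning the equation for $x_j-x_i$ gives
$$dy_j=(Ay_j+Bv_j)dt+(Cy_j+Dv_j+\bar\sigma+e_j)dW_j+(C_0y_j+D_0v_j)dW_0,\qquad y_j(0)=0.\tag{12}$$
The process $Y_j=X_j-\bar x$ solves the same equation without $e_j$. Thus $\Delta_j=y_j-Y_j$ satisfies
$$d\Delta_j=A\Delta_jdt+(C\Delta_j+e_j)dW_j+C_0\Delta_jdW_0,\qquad\Delta_j(0)=0.$$
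Itô's formula for $\|\Delta_1\|^2_{L_2}$ and Lemma 2 yield
$$
\begin{aligned}
[\Delta_1]^2&=\mathbb E\int_0^T\big(\|C\Delta_1+e_1\|_{L_2}^2-2\|C\Delta_1\|_{L_2}^2\big)dt\\
&\le2\,\mathbb E\int_0^T\|e_1\|_{L_2}^2dt\le\kappa\,\mathbb E\int_0^T\|e_1\|_{L_{1/2}}^2dt .
\end{aligned}\tag{13}
$$
If $C=0$, all the $L_s$ coincide, and the final bound holds with $\kappa=1$.

**Step 3: the cost to the other agents.** Put $\rho_i=\tilde x_i-\tilde y_i$ and $g_i=\sigma_i-\mathbb E_i\sigma_i$. By (4), (11) and (12),
$$d\rho_i=A\rho_idt+\sum_j(\delta_{ij}-\theta)g_jdW_j+C_0\rho_idW_0,\qquad \rho_i(0)=0,\qquad\tilde g_i=C\rho_i-\tilde e_i .$$
For fixed $j$, the variable $\mathbb E_j(x_i-y_i)$ is the same for all $i$, including $i=j$. Hence $\mathbb E_j\rho_i=0$ for all $i,j$. The coordinates of $\rho_i$ are therefore orthogonal to those of $\tilde y_i$ and $\tilde e_i$. It follows that
$$\frac1N\sum_i[\tilde x_i]^2=(1-\theta)[y_1]^2+\frac1N\sum_i[\rho_i]^2 .\tag{14}$$
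Now let $L=L_{1-\theta}$. Itô's formula, as in Remark 1, and the same orthogonality give
$$
\begin{aligned}
\frac1N\sum_i[\rho_i]^2&=(1-\theta)\,\bar{\mathbb E}\int_0^T\big(\|g_i\|_L^2-\|C\rho_i\|_L^2\big)dt\\
&=(1-\theta)\,\bar{\mathbb E}\int_0^T\big(\|g^{(N)}\|_L^2+\|\tilde e_i\|_L^2\big)dt .
\end{aligned}
$$
We have $\mathbb E_jg_j=0$, and $\mathbb E_jg_i=e_j$ for $i\ne j$. So the projection of $g^{(N)}$ on $H_j$ is $(1-\theta)e_j$. Bessel's inequality gives
$$\mathbb E\|g^{(N)}\|_L^2\ge N(1-\theta)^2\,\mathbb E\|e_1\|_L^2 .$$
Also $\mathbb E\|\tilde e_i\|_L^2=(1-\theta)\mathbb E\|e_1\|_L^2$. The two coefficients add up to $N-1$. Since $L\ge L_{1/2}$, (13) implies
$$\frac1N\sum_i[\rho_i]^2\ge(1-\theta)\frac{N-1}\kappa[\Delta_1]^2 .\tag{15}$$

By the triangle and Cauchy–Schwarz inequalities,
$$[Y_1]^2\le\Big(1+\frac\kappa{N-1}\Big)\Big([y_1]^2+\frac{N-1}\kappa[\Delta_1]^2\Big).$$
Together with (14) and (15), this gives
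$$\frac1N\sum_i[\tilde x_i]^2\ge\frac{(N-1)^2}{N(N-1+\kappa)}[Y_1]^2 .$$
Finally, $[x^{(N)}]_*^2=[\bar x]_*^2+[x^{(N)}-\bar x]_*^2$, and the two control costs in (3) are equal. All terms in (3) are nonnegative, so (i) follows.

**Step 4: the upper bound.** Fix $u$ independently of $N$, and put $\mu=\mathbb E_1x^{(N)}-\bar x$. By Bessel's inequality, symmetry and Lemma 1,
$$N\,\mathbb E\|\mu\|^2\le\mathbb E\|x^{(N)}-\bar x\|^2=O(1/N).$$
Since $\mathbb E_1x_2-\bar x=\mu-\theta y_1$, we have
$$e_1=\mathcal C\mu-\theta Cy_1+\theta\bar Dv_1 .$$
The process $y_1$ is bounded in mean square by Lemma 1. Hence (13) gives $[\Delta_1]=O(1/N)$, and so $[y_1]^2=[Y_1]^2+O(1/N)$.

Next, $\rho_i=(\tilde x_i-\tilde X_i)-\tilde\Delta_i$, so $[\rho_i]^2=O(1/N)$ by Lemma 1. Also $[x^{(N)}-\bar x]_*^2=O(1/N)$. Thus (3) and (14) give
$$J_N=J^{\rm MC}(u)+O(1/N).$$
Apply this to nearly optimal controls, or to an optimal one, and combine it with (i) to obtain (ii). ∎

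### C. Relations under centralized information

**Theorem 2.** Assume (H1)–(H2).

(i) $V_N^{\rm c}\ge V^{\rm MC}(1-1/N)$. In particular, $V_N^{\rm c}\to V^{\rm MC}$ whenever $V^{\rm MC}(\cdot)$ is left-continuous at $1$.

(ii) Suppose that $A,B,C,D,C_0,D_0,Q,R$ are constant and $G>0$. Then there is $K$, independent of $N$ and $x_0$, such that $V_N^{\rm c}\ge(1-K/N)V^{\rm MC}$. Consequently, $V_N^{\rm c}\to V^{\rm MC}$.

*Proof.* Theorem 1 gives $\limsup V_N^{\rm c}\le V^{\rm MC}$, so only the lower bounds need proof.

Fix a centralized profile. Apply Itô's formula to $\frac1N\sum_i\|\tilde x_i\|_{P_1}^2+\|x^{(N)}\|_{P_2}^2$, and use (3)–(5):
$$
\begin{aligned}
J_N+\varepsilon\,\bar{\mathbb E}\int_0^T\|u_i\|^2dt=\|x_0\|_{P_2(0)}^2+\bar{\mathbb E}\int_0^T\Big(&\mathcal H_1(\tilde x_i,\tilde u_i)+\mathcal H_2(x^{(N)},u^{(N)})\\
&+(1-\theta-s)\|\sigma_i\|_{P_1}^2+\theta\|\sigma_i\|_{P_2}^2\Big)dt .
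\end{aligned}
$$
Take $s=1-\theta$, use (6) and (7), and let $\varepsilon\downarrow0$. This proves (i).

Now take $s=1$, and let $P=\lim_{\varepsilon\downarrow0}P_1$. This function is bounded, measurable and positive semidefinite. The same identity and dominated convergence give
$$V^{\rm MC}\le J_N+\theta\,\bar{\mathbb E}\int_0^T\|\sigma_i\|_P^2dt .\tag{16}$$
To prove (ii), we bound the last expectation by a multiple of $J_N$.

We use a stochastic version of the strongly reachable subspace of singular control [19]. Let $\mathcal W_0=\{0\}$, and define
$$
\begin{aligned}
Z_k&=\{(x,u):\ x,\ Cx+Du,\ C_0x+D_0u\in\mathcal W_k,\ \ Qx=0,\ \ Ru=0\},\\
\mathcal W_{k+1}&=\mathcal W_k+\{Ax+Bu:(x,u)\in Z_k\}.
\end{aligned}
$$
Then $\mathcal W_{n+1}=\mathcal W_n$. Let $\Pi$ be the orthogonal projection onto $\mathcal W_n^\perp$.

We first show by induction that $P(t)\mathcal W_k=\{0\}$ for a.e. $t$. For $\varphi\in C_c^\infty(0,T)$, write $P_\varphi=\int\varphi P\,dt$. Take $\varphi\ge0$, integrate $\mathcal H_1\ge0$ against $\varphi$, and let $\varepsilon\downarrow0$. This shows that the quadratic form
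$$
\begin{aligned}
q(x,u)={}&-\langle P_{\dot\varphi}x,x\rangle+2\langle P_\varphi x,Ax+Bu\rangle+\|Cx+Du\|_{P_\varphi}^2\\
&+\|C_0x+D_0u\|_{P_\varphi}^2+\big(\|x\|_Q^2+\|u\|_R^2\big)\int\varphi\,dt
\end{aligned}
$$
is nonnegative. If the claim holds for $k$, then $q$ vanishes at every $(x,u)\in Z_k$. Such a point lies in the kernel of the associated bilinear form. Pairing it with $(x',0)$ gives
$$\langle P_\varphi x',Ax+Bu\rangle=0\quad\text{for all }x'.$$
As $\varphi\ge0$ is arbitrary, the claim holds for $k+1$. We conclude that $P\le K_1\Pi$ a.e., for some constant $K_1$.

Next, $Z_n$ is the kernel of the nonnegative form
$$h(x,u)=\|\Pi x\|^2+\|\Pi(Cx+Du)\|^2+\|\Pi(C_0x+D_0u)\|^2+\|x\|_Q^2+\|u\|_R^2 .$$
The linear map $\Pi(Ax+Bu)$ vanishes on $Z_n$. Hence $\|\Pi(Ax+Bu)\|^2\le K_2h(x,u)$ for some $K_2>0$, and
$$2\langle\Pi x,\Pi(Ax+Bu)\rangle\ge-4K_2\|\Pi x\|^2-\tfrac14h(x,u).$$
Put $\psi=\bar{\mathbb E}\|\Pi\tilde x_i\|^2$ and $K_3=4K_2+\frac14$. By (4), (5) and $1-\theta\ge\frac12$,
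$$\dot\psi\ge-K_3\psi-\tfrac14\bar{\mathbb E}\big(\|\tilde x_i\|_Q^2+\|\tilde u_i\|_R^2\big)+\tfrac14\bar{\mathbb E}\|\Pi\sigma_i\|^2 .$$
Multiply by $e^{K_3t}$ and integrate. Using (3), we obtain
$$\bar{\mathbb E}\int_0^T\|\Pi\sigma_i\|^2dt\le e^{K_3T}\big(4\psi(T)+J_N\big).$$
Since $G>0$, we have $\psi(T)\le J_N/\lambda_{\min}(G)$. Thus (16) gives $V^{\rm MC}\le(1+K/N)J_N$, which proves (ii). ∎

### D. An example with a persistent gap

The condition $G>0$ in Theorem 2(ii) cannot be weakened to $G\ge0$.

**Theorem 3.** There is a model with constant coefficients, $T=1$, $n=11$, $m=2$ and
$$\bar A=\bar B=\bar C=\bar D=\bar C_0=\bar D_0=0,\qquad Q=R=0,\qquad\Gamma_1=\Gamma_2=I,\qquad G\ge0,$$
such that, for every $N\ge2$,
$$V_N^{\rm c}=0,\qquad V_N^{\rm d}=\Big(1-\frac1N\Big)v_*,\qquad V^{\rm MC}=v_*:=\int_0^1\frac{5\tau^7(1-\tau)}{1+5\tau}d\tau>\frac1{100}.$$
All three infima are attained.

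*Proof.* **Step 1: the model.** The control is $(a,b)$. The state consists of $\xi,w,\iota$ and two chains $z^0,\dots,z^3$ and $\zeta^0,\dots,\zeta^3$. Initially $\iota=1$, and all other coordinates vanish. Suppressing the agent index on states and controls, let
$$d\xi=a\,dt+b\,dW_i,\qquad dw=\iota\,dW_i,\qquad d\iota=0 .$$
Thus $w=W_i$. Put $\tau=1-t$ and $\gamma=1+5\tau$, and define
$$
\begin{aligned}
f&=\tau^2a+\tfrac12(1-3\tau)\xi+\tau^3w=\sum_{l=0}^3\tau^lf^l,\\
g&=\tau b-\gamma\xi-\tau^3w=\sum_{l=0}^3\tau^lg^l,
\end{aligned}
$$
where
$$(f^0,\dots,f^3)=(\tfrac12\xi,-\tfrac32\xi,a,w),\qquad(g^0,\dots,g^3)=(-\xi,b-5\xi,0,-w).$$
With $z^4=\zeta^4=0$, let
$$dz^l=z^{l+1}dt+l!\,f^l\,dW_0,\qquad d\zeta^l=\zeta^{l+1}dt+l!\,g^l\,dW_0,\qquad l=0,\dots,3 .$$
Finally, let $\|x\|_G^2=(z^0)^2+(\zeta^0)^2$. All coefficients of this model are constant. The team minimizes the cross-sectional variance of two terminal coordinates.

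The drift of $\sum_l\tau^lz^l/l!$ telescopes to zero. Therefore $z^0(1)=\int_0^1f\,dW_0$, and likewise $\zeta^0(1)=\int_0^1g\,dW_0$. Itô's isometry gives
$$\mathcal J_i=\mathbb E\int_0^1(\tilde f_i^2+\tilde g_i^2)dt,\qquad J^{\rm MC}=\mathbb E\int_0^1\big((f^\circ)^2+(g^\circ)^2\big)dt,\tag{17}$$
where $y^\circ=y-\mathbb E_0y$.

**Step 2: the MC value.** Put $\omega=\tau^3w/\gamma$. Direct expansion gives the two identities
$$
\begin{aligned}
f^2-15\tau^2\xi^2+10\tau^3\xi a&=(f+5\tau\xi)^2-5\tau\gamma(\xi^2+2\xi\omega),\\
g^2+5\tau^3b^2&=\gamma(\tau b-\xi-\omega)^2+5\tau\gamma(\xi+\omega)^2 .
\end{aligned}
$$
They also hold for the centered variables, and $w^\circ=w$.

We have $d\xi^\circ=a^\circ dt+(b^\circ+\mathbb E_0b)dW_1$. For every admissible control, $\mathbb E[5\tau^3(\xi^\circ)^2]$ vanishes at $t=0$ and at $t=1$. Add the integral of its derivative to (17), and use the two identities. Since $\mathbb Ew^2=1-\tau$, we get
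$$J^{\rm MC}=v_*+\mathbb E\int_0^1\Big((f^\circ+5\tau\xi^\circ)^2+\gamma(\tau b^\circ-\xi^\circ-\omega)^2+5\tau^3(\mathbb E_0b)^2\Big)dt .\tag{18}$$
Hence $V^{\rm MC}\ge v_*$. As $\gamma\le6$, we also have $v_*\ge\frac56\cdot\frac1{72}>\frac1{100}$.

To attain $v_*$, use on $[0,1)$ the feedback
$$a=-\frac{1+7\tau}{2\tau^2}\xi-\tau w,\qquad b=\frac\xi\tau+\frac{\tau^2w}\gamma .\tag{19}$$
The resulting processes $\xi,a,b$ depend only on $W_1$ and have mean zero. So all three squares in (18) vanish.

It remains to check admissibility. The function $\psi=\mathbb E\xi^2$ satisfies
$$\dot\psi=-\frac7\tau\psi-\frac{10\tau^2}\gamma\mathbb E(\xi w)+\frac{\tau^4t}{\gamma^2}\le-\frac6\tau\psi+26\tau^4,$$
where we used $10\tau^2\sqrt\psi\le\psi/\tau+25\tau^5$. Therefore $\frac d{dt}(\tau^{-6}\psi)\le26\tau^{-2}$, and $\psi\le26\tau^5$. It follows that $\mathbb E(a^2+b^2)=O(\tau)$. The control is admissible, and $V^{\rm MC}=v_*$.

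**Step 3: the decentralized value.** The dynamics are uncoupled. Under a decentralized profile, $x_i$ is thus the MC state of $u_i$, and the agents are independent given $W_0$. Hence
$$\bar{\mathbb E}\tilde f_i^2=(1-\theta)\bar{\mathbb E}(f_i^\circ)^2+\bar{\mathbb E}(\mathbb E_0\tilde f_i)^2,$$
and the same holds for $g$. By (17) and Step 2, $J_N\ge(1-\theta)v_*$. Equality holds when every agent uses (19).

**Step 4: the centralized value.** Use on $[0,1)$ the feedback
$$a_i=-\frac{1-3\tau}{2\tau^2}\tilde\xi_i-\tau\tilde w_i,\qquad b_i=\frac\gamma\tau\tilde\xi_i+\tau^2\tilde w_i .\tag{20}$$
Then $a^{(N)}=b^{(N)}=0$, and $\tilde f_i=\tilde g_i=0$ for all $i$. Again only admissibility needs proof.

By Remark 1, $\psi=\bar{\mathbb E}\tilde\xi_i^2$ satisfies
$$\dot\psi=\frac{(1-\theta)\gamma^2-1+3\tau}{\tau^2}\psi+2\tau\big((1-\theta)\gamma-1\big)\bar{\mathbb E}(\tilde\xi_i\tilde w_i)+(1-\theta)\tau^4\,\bar{\mathbb E}\tilde w_i^2 .\tag{21}$$
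The numerator of the first coefficient is at most $-\theta+38\tau$. Since $\bar{\mathbb E}\tilde w_i^2\le1$, the middle term is at most
$$10\tau\sqrt\psi\le\frac\theta{4\tau^2}\psi+100N\tau^4 .$$
For $\tau\le\theta/152$, we conclude that
$$\dot\psi\le-\frac\theta{2\tau^2}\psi+101N\tau^4\le-\frac6\tau\psi+101N\tau^4 .$$
On the earlier time interval the feedback coefficients are bounded. As in Step 2, we obtain $\psi\le K_N\tau^5$ for a finite constant $K_N$. So (20) generates square-integrable controls. By (17), they give $\mathcal J_i=0$ for every $i$. ∎

The example has uncoupled dynamics and $\Gamma_1=\Gamma_2=I$. Under (A3), this is a class in which MG, MT and MC have the same mean-field strategy [1, Lemma 1 and Theorem 1].

**Corollary 1.** In the model of Theorem 3, (MG)\* has an equilibrium of cost $v_*$ and none of smaller cost. For every $N\ge2$, the $N$-player game with centralized open-loop strategies has a Nash equilibrium in which every cost is zero.

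*Proof.* Freeze the conditional means generated by (19), and call the frozen state mean $\bar m$. Every control $u$ satisfies
$$\mathbb E\|X(1)-\bar m(1)\|_G^2\ge J^{\rm MC}(u)\ge v_*,$$
with equality for (19). So (19) is an equilibrium, and no equilibrium costs less than $V^{\rm MC}=v_*$. In the finite game all costs are nonnegative. Hence the controls generated by (20) form a Nash equilibrium. ∎

*Remark 2.* In (21), the drift removes dispersion at leading rate $\tau^{-2}$, and the noise restores it at leading rate $(1-1/N)\tau^{-2}$. The missing fraction $1/N$ goes into the population average, which carries no cost. This small difference accumulates without bound as $t\to1$.

By Theorem 2(i), $V^{\rm MC}(1-1/N)=0$ for all $N$. So the MC value is discontinuous in the noise intensity.

By (16), a zero-cost profile satisfies $\bar{\mathbb E}\int_0^1\|\sigma_i\|_P^2dt\ge Nv_*$. Its control energy per agent must therefore grow at least linearly in $N$. This is why the example does not conflict with limit theorems that assume coercivity.

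### E. An example of slow convergence

Write $\log_k$ for the $k$-fold iterated natural logarithm.

**Theorem 4.** For every $k\ge1$, there is a model satisfying (H1)–(H2), with constant coefficients, uncoupled dynamics, no common noise, $n=2k+1$ and $m=k$, such that
$$V^{\rm MC}=0,\qquad V_N^{\rm c}=V_N^{\rm d}=\frac1{\log_kN+O(1)}\quad(N\to\infty).$$

*Proof.* Let $T=1$ and $\tau=1-t$. The state is $(a^1,\dots,a^k,b^1,\dots,b^k,o)$, and the control is $(u^1,\dots,u^k)$. With $u^{k+1}=0$, let
$$da^l=u^ldt+u^{l+1}dW_i,\qquad db^l=u^ldW_i,\qquad do=0 .$$
Initially $a^k=1$, and all other coordinates vanish. Take $R=0$, $\Gamma_1=0$ and
$$\|x\|_Q^2=\sum_l(b^l)^2,\qquad\|x\|_G^2=\sum_l(a^l)^2+o^2 .$$
Let $\Gamma_2x$ have $o$-coordinate $b^1$ and all other coordinates zero. The coordinate $o\equiv0$ serves only to charge the square of the population average of $b^1(1)$.

For any centralized profile, Itô's isometry gives
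$$J_N=\bar{\mathbb E}\Big\{\sum_la_i^l(1)^2+\int_0^1\Big(\tau\sum_l(u_i^l)^2+\theta(u_i^1)^2\Big)dt\Big\}.\tag{22}$$
The MC cost is the same expression for one agent, with $\theta=0$.

Define positive nonincreasing functions on $[0,1]$ by
$$p_0\equiv\theta,\qquad\frac1{p_l(\tau)}=1+\int_0^\tau\frac{dr}{r+p_{l-1}(r)} .$$
Itô's formula for $\sum_lp_l(\tau)(a_i^l)^2$ turns (22) into
$$J_N=p_k(1)+\bar{\mathbb E}\int_0^1\sum_l(\tau+p_{l-1})\Big(u_i^l+\frac{p_l\,a_i^l}{\tau+p_{l-1}}\Big)^2dt .$$
All squares vanish under a linear feedback of each agent's own state, with bounded gain. The dynamics are uncoupled, so this feedback generates a decentralized profile. Thus $V_N^{\rm c}=V_N^{\rm d}=p_k(1)$.

Fix $l\ge1$ and put $\eta=p_{l-1}(1)\in(0,1]$. Since $p_{l-1}\ge\eta$,
$$\frac1{p_l(1)}\le1+\log(1+1/\eta).\tag{23}$$
For the reverse bound, the definition gives $1/p_{l-1}(r)\ge1/\eta-\log(1/r)$. As $\log x\le x/2$, it follows that $p_{l-1}\le2\eta$ on $[\eta,1]$. Therefore
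$$\frac1{p_l(1)}\ge1+\int_\eta^1\frac{dr}{r+2\eta}\ge\log(1/\eta)-1 .$$
Together, the two bounds give
$$\Big|\frac1{p_l(1)}-\log\frac1{p_{l-1}(1)}\Big|\le2 .$$
Starting from $1/p_0=N$, induction yields $1/p_k(1)=\log_kN+O(1)$.

Finally, the optimal control of one agent has MC cost at most $p_k(1)$, by (22). Letting $N\to\infty$ gives $V^{\rm MC}=0$. ∎

For a numerical illustration, take $k=2$, so that $n=5$. The zero control costs $1$. By (23),
$$V_N^{\rm d}\ge\frac1{1+\log(2+\log(1+N))}.$$
Bringing the team value within $0.1$ of the MC value thus requires $N>10^{3500}$. By Theorem 1(ii), such slow convergence of $V_N^{\rm d}$ is possible only when the MC infimum is not attained.

*Remark 3.* In Theorem 1, (H2) cannot be replaced by convexity and nonnegativity of the cost functionals. Let $T=1$, $\iota\equiv1$, and
$$dw_i=\iota\,dW_i,\qquad db_i=u_i\,dW_i,\qquad dc_i=b^{(N)}dW_i,$$
with $w_i,b_i,c_i$ starting from zero. Using two zero coordinates like $o$ above, and an indefinite $Q$, we can write
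$$\mathcal J_i=\mathbb E\Big\{2\int_0^1b^{(N)}w^{(N)}dt+c^{(N)}(1)^2+\tfrac12\iota^2\Big\}$$
in the form (2). Itô's isometry gives
$$J_N=\bar{\mathbb E}\int_0^1(1-t)\Big(1+\frac{u_i}N\Big)^2dt,\qquad J^{\rm MC}\equiv\frac12 .$$
Both functionals are convex and nonnegative. Yet $u_i\equiv-N$ gives $V_N^{\rm d}=0$, while $V^{\rm MC}=1/2$.

## IV. Conclusion

With semidefinite weights, MC is always the limit of the decentralized open-loop team, although convergence can be extremely slow. MC is also the limit of the centralized team when the coefficients are constant and the terminal weight is positive definite. With a singular terminal weight, centralized information can keep a positive value per agent as $N\to\infty$, even in a time-invariant convex model whose optima are attained.

We have not characterized all models with such a gap. Theorem 2 shows that each of them must have an MC value that is discontinuous in the intensity of the individual noise.
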